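# Dashi: How Far Exact Statistics Can Shrink the Sample for Subgroup Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** MiSoSouP, by Riondato and Vandin, approximates the most interesting subgroups of a dataset using a random sample and one exact average, the mean of the target. We study how much additional exact averages can reduce the sample. Consider conjunctions of at most $c\ge2$ equality conditions on $z\ge 2c$ Boolean attributes, and let $d$ be the number of these subgroups that a transaction supports. Let $E$ be the error of the best uniform approximation to the AND of $c$ bits by a polynomial of degree $t<c$.

Suppose that all contingency tables on $t$ attributes and the target are known. For error $\varepsilon\le E/3000$ and failure probability $\delta\le1/8$, we prove that the optimal sample size for the 1- and 2-quality is $\Theta(E^2\ln(d/\delta)/\varepsilon^2)$. For the 1/2-quality with minimum generality $\sigma\in[\varepsilon,1/8]$, the factor $E^2$ becomes $\min\{1,E^2/\sigma\}$.

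We also prove lower bounds against arbitrary rational-valued statistics fixed in advance. For the 1-quality, as $\delta\to0$ and then $\varepsilon\to0$, tables achieve the leading constant $8E^2$. For fixed $c$ and $z\to\infty$, no $o(z^{t+1})$ statistics achieve a smaller one.

**Key Words and Phrases:** Pattern Mining, Sample Complexity, Approximate Degree

## 1 INTRODUCTION

Subgroup discovery asks for parts of a dataset in which a target attribute behaves unusually. Riondato and Vandin [12] showed that a random sample is enough to approximate the best subgroups. For the 1- and 2-quality, their algorithm MiSoSouP uses $O(\ln(d/\delta)/\varepsilon^2)$ transactions, where $d$ is the largest number of subgroups that one transaction supports.

MiSoSouP also uses one number that does not come from the sample: the exact mean of the target. Knowing it turns the 1-quality into an average, and it is cheap to maintain as the data arrive. But any other average can be maintained in the same way. A database may store the cross-tabulation of each attribute, or each pair of attributes, with the target, and the size of these tables does not depend on $\varepsilon$. Such information could make a much smaller sample sufficient, even for subgroups longer than anything tabulated. We determine by how much, and whether other averages would do better than tables.

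### 1.1 Contributions

We consider conjunctions of at most $c\geq2$ equality conditions on $z$ attributes. Let $E=E_t(c)$ be the error of the best uniform degree-$t$ approximation to the AND of $c$ bits, for $t<c$. It is at most $1/2$ and decays like $\exp(-\Theta(t^2/c))$. The bounds below assume $\delta\le 1/8$ and $\varepsilon\le E/3000$.

- We present Dashi, an algorithm that combines a sample with the tables of order $t$. For the 1- and 2-quality it uses $O(E^2\ln(d/\delta)/\varepsilon^2)$ transactions, and we prove that this is **optimal up to an absolute constant** (Cor. 5.4). This holds for Boolean attributes when $z\ge2c$, and for all finite domains when $z\ge c^2$. The lower bound applies even to progressive sampling that seeks a single roughly best subgroup.
- We bound the power of **any** rational-valued statistics fixed before the dataset. For the same two measures, Boolean attributes and $z\ge\max\{c^2,2^{16}c\}$, dividing the sample size by $K$ takes $z^{\Theta(\sqrt{c\ln K})}$ statistics. Here $K$ ranges from a large constant to $2^{\Omega(c)}$ (Cor. 5.6).
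- For the 1-quality and fixed sample sizes, we find the **exact constant** in the high-confidence limit. With tables, the optimal size is asymptotic to $8E^2\ln(1/\delta)/\varepsilon^2$. For fixed $c$ and $z\to\infty$, no $o(z^{t+1})$ statistics improve the constant (Thm. 5.7). For example, pairwise tables save exactly a factor 9 when $c=4$.
- We show that the **1/2-quality behaves differently**. For Boolean attributes, $z\ge 2c$ and minimum generality $\sigma\in[\varepsilon,1/8]$, the factor $E^2$ is replaced by $\min\{1,E^2/\sigma\}$ (Cor. 5.4). If $\sigma\le4^{-c}$, even the tables of order $c-1$ save only a constant factor.

## 2 RELATED WORK

Scheffer and Wrobel [13] introduced sampling for subgroup discovery. Riondato and Vandin [12] gave the pseudodimension analysis that we start from, and Pellegrina et al. [11] obtained data-dependent bounds through Rademacher averages. In their treatment of subgroups, the exact information available is the target mean, which is our case $t=0$. In that case our lower bound follows the standard argument for agnostic learning [1], applied to a shattered set of the kind used by Littlestone [9].

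Correcting a sample with known marginals is an old idea in statistics [2, 5], and it has been used for selectivity estimation [10]. Our estimator is an instance of this idea. What we add is a correction that is optimal in the worst case over datasets.

The closest work is *approximate inclusion–exclusion*, begun by Linial and Nisan [8] and developed in [6, 14, 17]. It characterizes, through polynomial approximation, how well low-order intersections determine a long one when there is no sample. Adaptively chosen intersections are studied in [18], and Thaler et al. [16] use the same polynomials to release marginals privately. In our terms, approximate inclusion–exclusion says when a sample is unnecessary. We study smaller $\varepsilon$, where it is necessary.

We borrow two tools from this area: the dual witness for polynomial approximation, and the spectral estimate behind Sherstov's pattern matrix method [15], which we reprove in Lemma 5.2. A dual witness by itself hides the quality of one subgroup. Our construction hides $\Omega(\ln d)$ independent signs behind one witness, without lengthening the conjunctions. This makes the approximation error and the pseudodimension *multiply*. We are not aware of an earlier lower bound of this form.

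## 3 PRELIMINARIES

Throughout, $2\le c\le z$, $0\le t<c$ and $0<\delta\le1/8$. The symbols $\kappa$ and $C$ denote positive absolute constants that may change between occurrences.

| Symbol | Description |
|---|---|
| $\mathcal L$ | conjunctions of equality conditions on 1 to $c$ distinct attributes |
| $d$ | $\sum_{i=1}^c\binom zi$, the number of subgroups a transaction supports |
| $H$ | $\ln d+\ln(1/\delta)$ |
| $\mathcal T_t$ | the tables of order $t$ |
| $E=E_t(c)$ | best degree-$t$ approximation error for the AND of $c$ bits |
| $M_p(\mathcal F)$ | optimal sample size for the $p$-quality, given the summary $\mathcal F$ |

### 3.1 Subgroup discovery

A transaction $(x,T)$ consists of a description $x$ and a target $T\in\{0,1\}$. The description has $z$ attributes, each with a known finite domain of size at least two. We identify a dataset $\mathcal D$ with its empirical distribution, so every distribution with rational probabilities is a dataset. Samples are drawn uniformly with replacement. We write $\mathsf m_{\mathcal D}$ and $\mathsf m_{\mathcal S}$ for averages over the dataset and over a sample $\mathcal S$, and $\mu=\mathsf m_{\mathcal D}(T)$.

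For $Y\in\mathcal L$, let $1_Y$ indicate the descriptions that support $Y$. The *generality* and the *$p$-quality* of $Y$, for $p\in\{1/2,1,2\}$, are
$$\mathsf g(Y)=\mathsf m_{\mathcal D}(1_Y),\qquad \mathsf q^{(p)}(Y)=\mathsf g(Y)^{p-1}\,\mathsf m_{\mathcal D}\big((T-\mu)1_Y\big).$$
The quality is zero if $\mathsf g(Y)=0$. Let $r_k$ be the $k$-th largest quality in $\mathcal L$.

*Definition 3.1 ([12, Def. 3.3]).* For $p\in\{1,2\}$, an *$\varepsilon$-approximation* is a set of subgroups, each with an estimate of its quality. It must contain every subgroup of quality at least $r_k$ and none of quality below $r_k-\varepsilon$, and all its estimates must be within $\varepsilon/4$.

In [12] only subgroups that occur in $\mathcal D$ are ranked. The two conventions agree when $r_k>0$, which is the case in all our lower bounds.

For $p=1/2$ we are given a minimum generality $\sigma\in(0,1/8]$. For $p\in\{1,2\}$ we set $\sigma=0$. Let
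$$q^*=\max\{\mathsf q^{(p)}(Y):\mathsf g(Y)\ge\sigma\}.$$
The task for $p=1/2$ is to return one subgroup with generality at least $\sigma/2$ and quality at least $q^*-\varepsilon$, whenever $q^*$ is defined.

### 3.2 Summaries

*Definition 3.2.* A *statistic* is a rational-valued function of a transaction. A *summary* $\mathcal F$ is a finite set of statistics, fixed before the dataset. An algorithm with summary $\mathcal F$ is told $\mu$ and the exact value $\mathsf m_{\mathcal D}(f)$ for each $f\in\mathcal F$.

The *tables of order $t$*, denoted $\mathcal T_t$, consist of $1_Z$ and $T1_Z$ for all conjunctions $Z$ of at most $t$ conditions, including the empty one. Thus $\mathcal T_0$ is the information that MiSoSouP uses. For Boolean attributes, conditions of the form $A=1$ determine the rest, so $\mathcal T_t$ is equivalent to at most $4z^t$ statistics.

Let $M_p(\mathcal F)$ be the least sample size with which some algorithm with summary $\mathcal F$ solves the task of Sect. 3.1 with probability at least $1-\delta$, for every dataset and every $k$.

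### 3.3 Approximating a conjunction

Define
$$E=E_t(c)=\min_{\deg P\le t}\ \max_{u\in\{0,1\}^c}\ |u_1\cdots u_c-P(u)|.$$
Buhrman et al. [3] (see also [17, Thm. 1]) proved that the least degree achieving error $\eta\in[2^{-c},1/3]$ is $\Theta(\sqrt{c\ln(1/\eta)})$. Together with (3) below, this gives
$$\kappa e^{-Ct^2/c}\le E_t(c)\le Ce^{-\kappa t^2/c}.\tag{1}$$

For a function $\psi$ on a finite set, write $\psi(K)=\sum_{u\in K}\psi(u)$ and $\|\psi\|_1=\sum_u|\psi(u)|$. By linear programming duality, $E$ is the maximum of $\psi(1^c)$ over functions $\psi$ on $\{0,1\}^c$ that have $\|\psi\|_1\le1$ and are orthogonal to all polynomials of degree at most $t$. We fix a rational maximizer $\psi$. It satisfies
$$\|\psi\|_1=1,\qquad \psi(1^c)=E,\qquad |\psi(K)|\le E\quad\text{for every subcube }K.\tag{2}$$
The last inequality holds because the indicator of $K$ is obtained from the AND by negating or fixing inputs, so it too has a degree-$t$ approximation with error $E$.

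The constant polynomial $1/2$ gives an upper bound on $E$. A normalized parity on $t+1$ coordinates, with the other coordinates fixed to 1, gives a lower bound:
$$2^{-(t+1)}\le E\le 1/2.\tag{3}$$

As an example, $E_0(c)=1/2$ and $E_2(4)=1/6$. For the latter, take the polynomial $(j^2-3j+1)/6$ in the Hamming weight $j$. A matching $\psi$ spreads the masses $-\frac16,\frac13,-\frac13,\frac16$ evenly over the strings of weight $0,1,3,4$.

### 3.4 Uniform convergence

We use Bernstein's inequality. If $|X|\le B$ and $\operatorname{Var}X\le V$, the mean of $m$ independent copies of $X$ deviates from $\mathbb EX$ by more than $\xi$ with probability at most
$$2\exp\Big(-\frac{m\xi^2}{2V+4B\xi/3}\Big).\tag{4}$$

We also use the theorem of Li et al. [7]. For a family of functions with values in $[-B,B]$ and pseudodimension at most $N$, a sample of size $O(B^2(N+\ln(1/\delta))/\xi^2)$ estimates all their means within $\xi\le B$, with probability at least $1-\delta$.

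## 4 ALGORITHMS

### 4.1 Sampling only the residual

Let $P$ be a multilinear polynomial attaining $E_t(c)$. For $Y\in\mathcal L$, let $P_Y(x)$ be $P$ evaluated at the truth values of the conditions of $Y$, padded with ones to length $c$. The *residual* $R_Y=1_Y-P_Y$ satisfies $|R_Y|\le E$.

The function $P_Y$ is a linear combination of indicators of conjunctions with at most $t$ conditions. Hence the tables determine the first term in each of the unbiased estimates
$$\hat{\mathsf g}(Y)=\mathsf m_{\mathcal D}(P_Y)+\mathsf m_{\mathcal S}(R_Y),\qquad
\hat{\mathsf q}(Y)=\mathsf m_{\mathcal D}\big((T-\mu)P_Y\big)+\mathsf m_{\mathcal S}\big((T-\mu)R_Y\big).\tag{5}$$

**Lemma 4.1.** *Let $0<\xi\le E$. Suppose that the attributes are Boolean and $z\ge2c$, or that $z\ge c^2$. With $O(E^2H/\xi^2)$ samples, with probability at least $1-\delta$, every $Y\in\mathcal L$ satisfies $|\hat{\mathsf g}(Y)-\mathsf g(Y)|\le\xi$ and $|\hat{\mathsf q}(Y)-\mathsf q^{(1)}(Y)|\le\xi$.*

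*Proof.* Both sampled functions are bounded by $E$ in absolute value, and $d\ge(z/c)^c$. In the Boolean case $|\mathcal L|\le2^cd\le d^2$, so (4) and a union bound suffice.

For arbitrary domains, fix $N$ transactions. The equality conditions on one attribute induce at most $N+1$ subsets of them. Each of the two families in (5) therefore has at most $d(N+1)^c$ restrictions to these transactions. Its pseudodimension $N$ thus satisfies $2^N\le d(N+1)^c$, so $N=O(\ln d+c\ln c)$. This is $O(\ln d)$ when $z\ge c^2$. Apply the theorem of Li et al. ∎

### 4.2 Dashi for 1- and 2-quality

> **Algorithm 1: Dashi**
> 1. Draw $\mathcal S$ and compute (5) for every $Y\in\mathcal L$. Clip $\hat{\mathsf g}$ to $[0,1]$ and $\hat{\mathsf q}$ to $[-1,1]$.
> 2. Give $Y$ the score $\hat{\mathsf q}(Y)$ if $p=1$, and $\hat{\mathsf g}(Y)\hat{\mathsf q}(Y)$ if $p=2$.
> 3. Return, with their scores, all subgroups whose score is at least the $k$-th largest score minus $\varepsilon/2$.

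Step 3 is the output rule of MiSoSouP. Step 1 also scores subgroups that are absent from the sample. Our guarantees concern sample size, not running time.

**Theorem 4.2.** *Under the hypotheses of Lemma 4.1, for $p\in\{1,2\}$ and $\varepsilon\le E$, we have $M_p(\mathcal T_t)=O(E^2H/\varepsilon^2)$. Moreover, for all $z\geq c$ and all finite domains,*
$$M_1(\mathcal T_t)\le\Big\lceil\Big(\frac{8E^2}{\varepsilon^2}+\frac{16E}{3\varepsilon}\Big)\ln\frac{2|\mathcal L|}{\delta}\Big\rceil.\tag{6}$$

*Proof.* Suppose that all scores are within $\varepsilon/4$ of the qualities. Then the $k$-th largest score is within $\varepsilon/4$ of $r_k$. Every subgroup of quality at least $r_k$ is therefore returned, and every returned subgroup has quality at least $r_k-\varepsilon$.

Lemma 4.1 with $\xi=\varepsilon/8$ gives this accuracy for both measures, because
$$|\hat{\mathsf g}\hat{\mathsf q}-\mathsf g\mathsf q^{(1)}|\le|\hat{\mathsf q}-\mathsf q^{(1)}|+|\hat{\mathsf g}-\mathsf g|.$$
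For (6), the second moment of $(T-\mu)R_Y$ is at most $\mu(1-\mu)E^2\le E^2/4$. Use (4) with $\xi=\varepsilon/4$ and a union bound. ∎

For illustration, the Car dataset used in [12] has domain sizes $4,4,4,3,3,3$, so $|\mathcal L|=3247$ for $c=4$. At $\varepsilon=0.01$ and $\delta=0.1$, MiSoSouP draws 1,328,414 transactions. Bound (6) is about 225,000 for $t=0$. It is about 25,600 for $t=2$, where the tables have 410 entries.

### 4.3 Dashi for 1/2-quality

**Theorem 4.3.** *For Boolean attributes, $z\ge2c$ and $\varepsilon\le\min\{\sigma,E\}$,*
$$M_{1/2}(\mathcal T_t)=O\big(\min\{1,E^2/\sigma\}\,H/\varepsilon^2\big).$$

*Proof.* Put $G_Y=\max\{\mathsf g(Y),\sigma\}$ and $\xi_Y=\varepsilon\sqrt{G_Y}/16$. Since $\varepsilon\le\sigma$, we have $\xi_Y\le G_Y/16$. There are two ways to obtain estimates $\hat{\mathsf g}(Y)$ and $\hat{\mathsf q}(Y)$ with error at most $\xi_Y$ for all $Y$, and we use the cheaper one.

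- Lemma 4.1 with $\xi=\varepsilon\sqrt\sigma/16$ uses $O(E^2H/(\sigma\varepsilon^2))$ samples.
- The plain sample averages of $1_Y$ and $(T-\mu)1_Y$ use $O(H/\varepsilon^2)$ samples, by (4) with $V=G_Y$ and a union bound.

Retain the subgroups with $\hat{\mathsf g}(Y)\ge3\sigma/4$. These include all subgroups of generality at least $\sigma$. Each retained subgroup has $\mathsf g(Y)\ge\sigma/2$ and $\hat{\mathsf g}(Y)\ge3G_Y/4$. Using $|\mathsf q^{(1)}|\le\mathsf g$, it satisfies
$$\Big|\frac{\hat{\mathsf q}}{\sqrt{\hat{\mathsf g}}}-\frac{\mathsf q^{(1)}}{\sqrt{\mathsf g}}\Big|\le\frac{\xi_Y}{\sqrt{\hat{\mathsf g}}}+\frac{\mathsf g\,\xi_Y}{\sqrt{\mathsf g\hat{\mathsf g}}\,(\sqrt{\mathsf g}+\sqrt{\hat{\mathsf g}})}\le\frac{2\xi_Y}{\sqrt{\hat{\mathsf g}}}\le\frac\varepsilon2 .$$
Return the retained subgroup that maximizes $\hat{\mathsf q}/\sqrt{\hat{\mathsf g}}$. ∎

## 5 LOWER BOUNDS

We prove the lower bound for an easier task. Call $Y$ *admissible* if $\mathsf g(Y)\ge\sigma/2$. A *weak solution* is an admissible subgroup of quality at least $q^*/4-\varepsilon$.

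When $q^*>0$, each task of Sect. 3.1 with $k=1$ yields a weak solution. So does the approximation for $p=1/2$ in [12, Def. 4.17], once generalities are known. We give the algorithm the entire distribution of descriptions for free, and we let it decide adaptively when to stop sampling.

Put $\phi_1=\phi_2=E^2$ and $\phi_{1/2}=\min\{1,E^2/\sigma\}$.

**Theorem 5.1.** *Let $p\in\{1/2,1,2\}$, let $\varepsilon\le E/3000$, and let $\ell\ge1$ be an integer. Suppose that one of the following holds.*

*(a) $\mathcal F=\mathcal T_t$ and $c2^\ell\le z$.*

*(b) $\mathcal F$ is any summary with $s$ statistics, and some integer $n\geq 1$ satisfies $2cn2^\ell\le z$ and $16(c\ell s+1)\le E^2n^{t+1}$.*

*Consider an algorithm with summary $\mathcal F$ that returns a weak solution with probability at least $1-\delta$ on every dataset with $q^*>0$. On some dataset, its expected number of samples is at least*
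$$\kappa\,\phi_p\,\frac{c\ell+\ln(1/\delta)}{\varepsilon^2}.$$

The proof needs three ingredients. We mask a shattered set, find a signed measure on the masks that the summary cannot see, and use this measure to bias the target.

### 5.1 Masking a shattered set

A *mask* is a point $y\in\Omega=\{0,1\}^{c\times n}$. Each $i\in[c]$ has a set $B_i$ of literals:

- in case (a), $n=1$ and $B_i=\{y_{i1}\}$;
- in case (b), $B_i=\{y_{ij},\,1-y_{ij}:j\in[n]\}$.

Let $W=[c]\times[\ell]$ and $v=|W|$. Name two values of each domain 0 and 1. We use one attribute $A_{i,\lambda,b}$ for each $i\in[c]$, $\lambda\in B_i$ and $b\in\{0,1\}^\ell$. By hypothesis there are enough attributes, and we set the unused ones to 0. For $w=(i',j)\in W$ and $y\in\Omega$, the description $x(w,y)$ has
$$A_{i,\lambda,b}=\begin{cases}\lambda(y)\,b_j&\text{if }i=i',\\ \lambda(y)&\text{otherwise.}\end{cases}$$
In Sect. 5.5 we also use $\ell=0$. Then $W$ is a single point, $v=1$, and $A_{i,\lambda}=\lambda(y)$.

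Let $K_w(Y)=\{y: x(w,y)\text{ supports }Y\}$. For fixed $w$, each attribute is a constant or a literal of $y$. Hence **every $K_w(Y)$ is a subcube or is empty**.

For $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_c)\in B_1\times\dots\times B_c$, let $Q=\{y:\lambda_i(y)=1\text{ for all }i\}$. Given $U\subseteq W$, set $b^{(i)}_j=1$ exactly when $(i,j)\in U$. The subgroup $Y_U=\bigwedge_{i=1}^c(A_{i,\lambda_i,b^{(i)}}=1)$ belongs to $\mathcal L$ and satisfies
$$K_w(Y_U)=Q\ \text{ for }w\in U,\qquad K_w(Y_U)=\emptyset\ \text{ for }w\notin U.\tag{7}$$
So the same $c$ conditions select an arbitrary subset of $W$ and compute an AND on the mask.

### 5.2 A direction that the summary cannot see

**Lemma 5.2.** *Let $\eta\in[0,1/4]$. Suppose that we use the tables and literals of case (a), or the literals of case (b) and a summary of size $s$ with $vs+1\le\eta^2E^2n^{t+1}$. Then there are a choice of $\boldsymbol\lambda$ and a rational function $\Psi$ on $\Omega$ such that:*

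1. *$\Psi(\Omega)=0$, and $\sum_y\Psi(y)\big[f(x(w,y),1)-f(x(w,y),0)\big]=0$ for all $f\in\mathcal F$ and $w\in W$;*
2. *$\|\Psi\|_1\le1+\eta$, $\ \Psi(Q)\ge(1-\eta)E$, and $|\Psi|(Q)\le(1+\eta)E$;*
3. *$|\Psi(K)|\le(1+\eta)E$ for every subcube $K$.*

*Proof.* Put $\Psi_{\boldsymbol\lambda}(y)=2^{c-cn}\psi(\lambda_1(y),\dots,\lambda_c(y))$. The $c$ literals involve distinct variables, so by (2) this function satisfies items 2 and 3 with $\eta=0$. It is therefore enough to find $\Psi$ that satisfies item 1 and $\|\Psi-\Psi_{\boldsymbol\lambda}\|_1\le\eta E$.

In case (a), each bracket in item 1 is a polynomial of degree at most $t$ in $y$, so $\Psi=\psi$ works.

In case (b), let $\mathcal V$ be the span of these brackets, viewed as functions of $y$, and of the constant function. Its dimension is at most $vs+1$. We use the inner product given by the uniform distribution on $\Omega$. Write $\lambda_i(y)=y_{ij_i}\oplus\nu_i$. The Fourier expansion of $h_{\boldsymbol\lambda}=2^{cn}\Psi_{\boldsymbol\lambda}$ is
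$$h_{\boldsymbol\lambda}(y)=\sum_{S\subseteq[c],\ |S|>t}\alpha_S\prod_{i\in S}(-1)^{\nu_i+y_{ij_i}},\qquad \alpha_S=\sum_u\psi(u)\prod_{i\in S}(-1)^{u_i},$$
and $|\alpha_S|\le\|\psi\|_1=1$.

Choose $\boldsymbol\lambda$ uniformly at random, and let $\varphi$ be a function of unit norm. Averaging over the $\nu_i$ cancels the cross terms, so
$$\mathbb E\,\langle\varphi,h_{\boldsymbol\lambda}\rangle^2=\sum_{|S|>t}\alpha_S^2\,n^{-|S|}\sum_{j\in[n]^S}\hat\varphi\big(\{(i,j_i):i\in S\}\big)^2\le n^{-(t+1)}.$$
The inequality is Parseval's identity, since no Fourier coefficient occurs twice.

Let $\Pi$ be the orthogonal projection onto $\mathcal V$. Summing over an orthonormal basis of $\mathcal V$ gives
$$\mathbb E\|\Pi h_{\boldsymbol\lambda}\|_2^2\le(vs+1)\,n^{-(t+1)}\le\eta^2E^2.$$
Fix $\boldsymbol\lambda$ with $\|\Pi h_{\boldsymbol\lambda}\|_2\le\eta E$, and put $\Psi=2^{-cn}(h_{\boldsymbol\lambda}-\Pi h_{\boldsymbol\lambda})$. This function is orthogonal to $\mathcal V$, and it is rational because $\mathcal V$ has a rational basis. Finally, $\|\Psi-\Psi_{\boldsymbol\lambda}\|_1$ is the mean of $|\Pi h_{\boldsymbol\lambda}|$, which is at most $\eta E$. ∎

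### 5.3 The hard datasets

Apply Lemma 5.2 with $\eta=1/4$. Choose a rational $\gamma\in[E^2,1/2]$ as follows.

- If $p\in\{1,2\}$, take $\gamma=1/2$.
- If $p=1/2$ and $E^2\ge3\sigma$, take $\gamma=E^2$.
- If $p=1/2$ and $E^2<3\sigma$, take $\gamma\in[3\sigma,4\sigma]$.

Let $\pi$ be the distribution on $\Omega$ that gives $Q$ mass $\gamma$ and is proportional to $|\Psi|$ on each of $Q$ and $\Omega\setminus Q$. It is well defined because $\Psi(Q)>0$ and $\Psi(\Omega)=0$. We ignore the points where $\Psi=0$. Item 2 of Lemma 5.2 gives
$$\sum_y\frac{\Psi(y)^2}{\pi(y)}\le\frac{25}{16}\Big(\frac{E^2}{\gamma}+2\Big)<5,\qquad \frac{|\Psi(y)|}{\pi(y)}\le\frac52\max\Big\{1,\frac E\gamma\Big\}.\tag{8}$$

Choose a rational $\theta$ such that $\Delta:=\theta E\gamma^{p-1}$ lies in $[200\varepsilon,201\varepsilon]$. Since $\varepsilon\le E/3000$, we have $\theta\le1/5$ for $p\in\{1,2\}$, and $\theta\le\sqrt\gamma/5$ for $p=1/2$. In both cases $\theta\le\frac15\min\{1,\gamma/E\}$. By (8), $\theta|\Psi|/\pi\le1/2$.

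For $\tau\in\{-1,1\}^W$, and also for $\tau=0$, define the dataset $\mathcal D_\tau$ as follows. Draw $w$ uniformly from $W$ and $y$ from $\pi$, take the description $x(w,y)$, and let
$$\Pr(T=1\mid w,y)=\frac12\Big(1+\theta\,\tau_w\frac{\Psi(y)}{\pi(y)}\Big).$$
These probabilities are rational, and a common denominator gives all the datasets the same size. They also have the same distribution of descriptions. By item 1 of Lemma 5.2, they all have $\mu=1/2$ and the same summary values. Only the sample can distinguish them.

**Lemma 5.3.** *For $\tau\in\{-1,1\}^W$ the following hold.*

1. *The Kullback–Leibler divergence between $\mathcal D_\tau$ and $\mathcal D_0$, in either direction, is at most $5\theta^2$.*
2. *The quality of an admissible $Y$ in $\mathcal D_\tau$ is $\sum_w\tau_wa_w(Y)$, where the vector $a(Y)$ does not depend on $\tau$ and $\sum_wa_w(Y)^2\le4\Delta^2/v$.*
3. *If at least $v/3$ entries of $\tau$ are positive, then $q^*\ge\Delta/24$, and every weak solution has quality at least $\Delta/200$.*

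*Proof.* For $|\beta|\le1/2$, the divergence between coins with head probabilities $(1+\beta)/2$ and $1/2$ is at most $\beta^2$ in either direction. Averaging over $(w,y)$ and using (8) proves item 1.

For item 2, direct calculation gives
$$a_w(Y)=\mathsf g(Y)^{p-1}\,\frac{\theta}{2v}\,\Psi(K_w(Y)),\qquad \mathsf g(Y)=\frac1v\sum_w\pi(K_w(Y)).$$
Item 3 of Lemma 5.2 gives $|\Psi(K_w(Y))|\le5E/4$. There are three cases.

- If $p\in\{1,2\}$, then $|a_w|\le5\theta E/(8v)\le5\Delta/(4v)$.
- If $p=1/2$ and $\gamma\le4\sigma$, then $\mathsf g(Y)\ge\gamma/8$, so $|a_w|\le\frac58\sqrt8\,\Delta/v\le2\Delta/v$.
- If $p=1/2$ and $\gamma=E^2$, then $\Delta=\theta$. The Cauchy–Schwarz inequality and (8) give $\Psi(K_w)^2\le5\pi(K_w)$, so $\sum_wa_w^2\le5\Delta^2/(4v)$.

For item 3, let $U=\{w:\tau_w=1\}$ and $\alpha=|U|/v\ge1/3$. By (7), $\mathsf g(Y_U)=\alpha\gamma\ge\sigma$, and
$$\mathsf q^{(p)}(Y_U)=(\alpha\gamma)^{p-1}\,\frac{\theta\alpha}2\,\Psi(Q)\ge\frac38\alpha^p\Delta\ge\frac\Delta{24}.$$
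A weak solution therefore has quality at least $\Delta/96-\varepsilon\ge\Delta/200$. ∎

*Proof of Theorem 5.1.* Suppose that the expected number of samples is at most $m$ on every dataset. Let $\mathbb P_\tau$ be the law of a run on $\mathcal D_\tau$. By the chain rule and item 1 of Lemma 5.3, the divergence between $\mathbb P_\tau$ and $\mathbb P_0$ is at most $5\theta^2m$ in either direction. We use the standard consequence of data processing that, for any event $G$,
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\ge\mathbb P(G)\ln\frac1{\mathbb P'(G)}-\ln2.\tag{9}$$

Let $G_\tau$ be the event that the output $Y$ is admissible and $\sum_w\tau_wa_w(Y)\ge\Delta/200$. If $\tau$ has at least $v/3$ positive entries, then $\mathbb P_\tau(G_\tau)\ge1-\delta$.

*The term $\ln(1/\delta)$.* Since $v\ge2$, there is a $\tau$ such that both $\tau$ and $-\tau$ have at least $v/3$ positive entries. The events $G_\tau$ and $G_{-\tau}$ are disjoint, so one of them, say $G_\tau$, has $\mathbb P_0$-probability at most $1/2$. Apply (9) to its complement, with $\mathbb P=\mathbb P_0$ and $\mathbb P'=\mathbb P_\tau$. Since $\delta\le1/8$,
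$$5\theta^2m\ge\tfrac12\ln(1/\delta)-\ln2\ge\tfrac16\ln(1/\delta)\ge\tfrac12\ln2.\tag{10}$$

*The term $c\ell$.* Draw $\tau$ uniformly from $\{-1,1\}^W$. We compare the joint law of $\tau$ and a run on $\mathcal D_\tau$ with the joint law of $\tau$ and a run on $\mathcal D_0$. Their divergence is at most $5\theta^2m$.

Under the first law, $G_\tau$ has probability at least $(1-\delta)/2\ge7/16$, because at least half of all $\tau$ have $v/2$ or more positive entries. Under the second law, the output is independent of $\tau$. Hoeffding's inequality and item 2 of Lemma 5.3 then bound the probability of $G_\tau$ by $e^{-v/320000}$. By (9),
$$5\theta^2m\ge\frac7{16}\cdot\frac v{320000}-\ln2.\tag{11}$$

Adding three times (10) to (11) gives $\theta^2m\ge\kappa(v+\ln(1/\delta))$. Finally, $v=c\ell$ and
$$\theta^{-2}\ge\frac{E^2\gamma^{2p-2}}{(201\varepsilon)^2}\ge\frac{\phi_p}{4(201\varepsilon)^2}.\qquad∎$$

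### 5.4 Consequences for tables and for arbitrary summaries

**Corollary 5.4.** *Let $\varepsilon\le E/3000$. For $p\in\{1,2\}$, suppose that the attributes are Boolean and $z\ge2c$, or that $z\ge c^2$. Then*
$$M_p(\mathcal T_t)=\Theta\Big(E_t(c)^2\,\frac{\ln d+\ln(1/\delta)}{\varepsilon^2}\Big).$$
*For Boolean attributes, $z\ge2c$ and $\varepsilon\le\sigma\le1/8$,*
$$M_{1/2}(\mathcal T_t)=\Theta\Big(\min\Big\{1,\frac{E_t(c)^2}\sigma\Big\}\frac{\ln d+\ln(1/\delta)}{\varepsilon^2}\Big).$$
*The implied constants are absolute.*

*Proof.* Apply Thm. 5.1(a) with $\ell=\lfloor\log_2(z/c)\rfloor\ge1$, and note that $\ln d\le c\ln(ez/c)\le3c\ell$. The upper bounds are Thms. 4.2 and 4.3. ∎

By (1), tables of order $O(\sqrt c)$ save only a constant factor for $p\in\{1,2\}$, while tables of order $t\gg\sqrt c$ save a factor $\exp(\Theta(t^2/c))$. For $p=1/2$ and $\sigma\le4^{-c}$, (3) shows that no order below $c$ saves more than a constant factor.

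**Corollary 5.5.** *Let $\mathcal F$ have $s\ge1$ statistics, and let $\varepsilon\le E/3000$.*

1. *If $z\ge\max\{c^2,2^{16}c\}$ and $t\ge4\log_zs+3$, then $M_p(\mathcal F)\ge\kappa\phi_pH/\varepsilon^2$.*
2. *If $z$ is large enough in terms of $c$ and $s\le z^{t+1/2}$, then $M_p(\mathcal F)\ge\kappa\phi_pH/((t+1)\varepsilon^2)$.*

*Proof.* Put $u=z/c$. In both parts we apply Thm. 5.1(b) with $n=\lfloor u/2^{\ell+1}\rfloor$.

For part 1 take $\ell=\lfloor\frac14\log_2u\rfloor$. Then $n/4\ge u^{3/4}/16\ge u^{1/2}\ge z^{1/4}$. By (3),
$$E^2n^{t+1}\ge(n/4)^{t+1}\ge z^{(t+1)/4}\ge zs\ge16(c\ell s+1).$$
Also $\ln d\le c\ln(eu)\le8c\ell$.

For part 2 take $\ell=\lfloor(\log_2u)/(4t+4)\rfloor$. For fixed $c$ we have $n^{t+1}=\Omega(z^{t+3/4})$ and $c\ell s=O(z^{t+1/2}\ln z)$, so hypothesis (b) holds for large $z$. For large $z$ we also have $c\ell\ge\kappa(\ln d)/(t+1)$. ∎

**Corollary 5.6.** *There are absolute constants $K_0,\kappa_0>0$ with the following property. Let the attributes be Boolean, $z\ge\max\{c^2,2^{16}c\}$, $p\in\{1,2\}$ and $K_0\le K\le2^{\kappa_0c}$. The smallest summary that achieves $M_p(\mathcal F)\le H/(K\varepsilon^2)$ for all sufficiently small $\varepsilon$ has $z^{\Theta(\sqrt{c\ln K})}$ statistics.*

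*Proof.* Take $\kappa_0$ small and $K_0$ large, which forces $c$ to be large. By (1) and Thm. 4.2, the tables of order $t=\lceil C\sqrt{c\ln K}\rceil<c$ suffice. They need at most $4z^t$ statistics.

Conversely, suppose that $s\geq 1$ statistics suffice, and put $t=\lceil4\log_zs\rceil+3$. If $t\ge c$, then $t\ge\sqrt{c\ln K}$. Otherwise Cor. 5.5(1) gives $\kappa E_t(c)^2\le1/K$, and (1) gives $t\ge\kappa\sqrt{c\ln K}$. In both cases $\log_zs\ge(t-4)/4=\Omega(\sqrt{c\ln K})$. ∎

### 5.5 The exact constant at high confidence

Let $\Gamma(\mathcal F)$ be the lower limit of $\varepsilon^2M_1(\mathcal F)/\ln(1/\delta)$, taken first as $\delta\to0$ and then as $\varepsilon\to0$.

**Theorem 5.7.** *For all $z\ge c$ and all finite domains, $\Gamma(\mathcal T_t)=8E_t(c)^2$, and the upper limit has the same value. If $c$ and $t$ are fixed and $\mathcal F_z$ is any summary with $o(z^{t+1})$ statistics, then*
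$$\liminf_{z\to\infty}\Gamma(\mathcal F_z)\ge8E_t(c)^2.$$

*Proof.* The upper bound is (6). For the lower bounds, apply Lemma 5.2 with $\ell=0$. For tables we can take $\eta=0$. For $\mathcal F_z$ we take $n=\lfloor z/(2c)\rfloor$ and $\eta^2=(|\mathcal F_z|+1)/(E^2n^{t+1})$, which tends to zero.

Define a dataset by drawing $y$ from $|\Psi|/\|\Psi\|_1$ and letting $T=1$ with probability $(1+\beta\operatorname{sgn}\Psi(y))/2$. Its summary does not depend on $\beta$. Dropping the index $w$, its qualities are
$$\mathsf q^{(1)}(Y)=\frac{\beta\,\Psi(K(Y))}{2\|\Psi\|_1}.$$
Let $Y^*$ maximize $\Psi(K(Y))$. It is a best subgroup for every $\beta>0$. Since $Q=K(Y)$ for some $Y\in\mathcal L$,
$$E':=\frac{\Psi(K(Y^*))}{\|\Psi\|_1}\ge\frac{1-\eta}{1+\eta}\,E.$$

Choose a rational $\beta_0$ with $\varepsilon/2<\beta_0E'\le(1+\varepsilon)\varepsilon/2$, and compare the datasets with $\beta=\beta_0$ and $\beta=3\beta_0$. The two qualities of $Y^*$ differ by more than $\varepsilon/2$, so for $k=1$ no output is an $\varepsilon$-approximation for both. The algorithm therefore distinguishes the two datasets, with error at most $\delta$ on each.

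Even if $y$ is revealed, a sampled transaction carries information only through the bit indicating whether $2T-1=\operatorname{sgn}\Psi(y)$. This bit is a coin with head probability $(1+\beta_0)/2$ or $(1+3\beta_0)/2$.

By Chernoff's theorem [4, Sect. 11.9], the smallest sum of the two error probabilities after $m$ tosses is $e^{-m(I+o(1))}$ as $m\to\infty$. Here $I=-\min_{0\le\rho\le1}\ln\sum_bP_1(b)^\rho P_2(b)^{1-\rho}$ is the Chernoff information of the two coins $P_1,P_2$. A Taylor expansion gives $I=(1+o(1))\beta_0^2/2$ as $\beta_0\to0$. Hence
$$\liminf_{\delta\to0}\frac{M_1}{\ln(1/\delta)}\ge\frac1I=(1+o(1))\frac{8E'^2}{\varepsilon^2}\qquad\text{as }\varepsilon\to0.\qquad∎$$

For fixed $c$ and bounded domains, $\mathcal T_t$ has $O(z^t)$ entries. The best constant is therefore a staircase function of the number $s$ of statistics: it tends to $8E_t(c)^2$ throughout the range $z^t\ll s\ll z^{t+1}$. For $c=4$, it is $2$ with the target mean alone and $2/9$ with pairwise tables, and no $o(z^3)$ statistics do better than $2/9$ in the limit.

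## 6 CONCLUSIONS

The exact target mean used by MiSoSouP is the first level of a hierarchy of side information. In the ranges stated above, the tables of order $t$ multiply the optimal sample size by $\Theta(E_t(c)^2)$ for the 1- and 2-quality, and by $\Theta(\min\{1,E_t(c)^2/\sigma\})$ for the 1/2-quality. For the 1-quality at high confidence, with fixed $c$ and bounded domains, tables are asymptotically the best statistics of their size.

Two questions remain. At constant confidence, Cor. 5.5(2) leaves a factor $O(t+1)$ between tables and arbitrary summaries of up to $z^{t+1/2}$ statistics. Also, our hard datasets may be very large and are chosen after the statistics. The lower bounds therefore do not cover statistics that are randomized or adapted to the data, and it would be interesting to know how much adapting them to the descriptions can save.
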